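# HAMILTONIAN CYCLES AND THE FUNDAMENTAL MATRIX: ALL STATIONARY POLICIES AND THE SHARP PERTURBATION THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Filar and Liu embedded a directed graph on $N$ nodes in a singularly perturbed Markov decision process. They showed that, for small perturbation parameter $\epsilon$, Hamiltonian cycles minimize the $(1,1)$-entry of the fundamental matrix among deterministic policies. We determine the minimum among all stationary policies, for every $\epsilon\in[0,1)$ and every loopless graph with a cycle through the home node. It is always attained by a deterministic policy. In a Hamiltonian graph the minimizers are exactly the Hamiltonian cycles when $\epsilon<\epsilon_N$. The threshold $\epsilon_N$ is best possible, and for $N\ge4$ it lies between $3/(N(N-1))$ and $3/((N-1)(N-2))$. We also show that, under an arbitrary linear perturbation of size at most $1/(600N^3)$, every minimizer in a loopless Hamiltonian graph is a Hamiltonian cycle. In this generality the exponent 3 is optimal.

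*Key words:* Markov decision process, Hamiltonian cycle, fundamental matrix, singular perturbation, loop erasure.

## 1 Introduction

In 1996 Filar and Liu [12] found that the first two coefficients of Blackwell's expansion [2] detect Hamiltonian cycles (HC's). They used the perturbed Markov decision process (MDP) of Filar and Krass [11] and the $(1,1)$-entry $L$ of its fundamental matrix. Their theorem says that an HC minimizes $L$ over the deterministic policies when $\epsilon$ is small enough. Ejov, Filar and Nguyen [9] made the range explicit: for $\epsilon\le 1/N^2$ the HC's are precisely the minimizers over deterministic policies.

Continuous optimization requires randomized policies. For $L$, these have been treated under a doubly stochastic constraint, which fixes the stationary distribution. Borkar, Ejov and Filar [3, 4] proved that HC's are optimal among doubly stochastic policies for small perturbations, and gave a lower bound on the gap between Hamiltonian and non-Hamiltonian graphs. Litvak and Ejov [14] proved optimality in that class for all values of the parameter of the symmetric linear perturbation. Results over all stochastic policies are known for other functionals, namely the trace of the fundamental matrix [14, 10] and a determinant [8].

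In this paper we minimize the original functional $L$ over all stationary policies. For the Filar–Krass perturbation we find the minimum value and all minimizers, for every $\epsilon\in[0,1)$ and every loopless graph with a cycle through the home node. This gives the exact range of $\epsilon$ in the Filar–Liu theorem, which is asymptotically three times that of [9], and the exact Hamiltonicity gap in that range. We then treat arbitrary linear perturbations of size at most $1/(600N^3)$. In that range this removes the doubly stochastic constraint for the symmetric perturbation.

Some ingredients are borrowed. The link between $L$ and the first return time is classical and is central to [4, 14]. When $\epsilon=0$, the bound $L\ge(N+1)/(2N)$ for all policies follows by applying to the continuous-time chain the theorem of Aldous and Shepp [1], that the Erlang law is the least variable phase-type law of a given order. Loop erasure is due to Lawler [13]. Conditioning a hitting time on the loop-erased path is used by Norris, Peres and Zhai [15] and by Chiclana and Peres [7]; see also [6] for variance bounds for reversible chains. Borkar and Miclo [5] use a derivative argument near an HC for another functional, and our Lemma 3.5 is in the same spirit. The main new step is Lemma 3.1, which shows that erasing loops cannot increase $L$, whatever the value of $\epsilon$.

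Section 2 sets up the notation. Section 3 states the theorems and derives them from five lemmata, which are proved in Section 4.

## 2 Preliminaries, Notation and Review

Let $P$ be a stochastic matrix on $S=\{1,\dots,N\}$, $N\ge3$, with Cesàro limit $P^*$. Put
$$\mathcal L(P)=[I-P+P^*]^{-1}(1,1).$$
Blackwell's expansion [2] states that, as $\beta\to1^-$,
$$[I-\beta P]^{-1}=\frac{P^*}{1-\beta}+[I-P+P^*]^{-1}-P^*+O(1-\beta). \tag{1}$$
Start the chain $(X_t)$ at 1, and let $\tau\le\infty$ be its first return time to 1. We call $(X_0,\dots,X_\tau)$ the *first excursion*.

**Lemma 2.1** *If state 1 is transient, then $\mathcal L(P)=1/\Pr(\tau=\infty)$. If it is recurrent, and $\mu=E\tau$, $\sigma^2=\operatorname{Var}\tau$, then*
$$\mathcal L(P)=\frac{E\,\tau(\tau+1)}{2\mu^2},\qquad\text{that is,}\qquad 2\mathcal L(P)-1=\frac{\mu+\sigma^2}{\mu^2}. \tag{2}$$

**Proof:** We have $[I-\beta P]^{-1}(1,1)=1/(1-E\beta^\tau)$. In the transient case let $\beta\to1$. In the recurrent case $\tau$ has an exponential tail, so this expression equals
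$$\frac1{\mu(1-\beta)}+\frac{E\,\tau(\tau-1)}{2\mu^2}+O(1-\beta).$$
Compare with (1). □

### 2.1 The Embedding

Throughout, $G$ is a directed graph on $S$ without self-loops, in which every node has an outgoing arc. Let $\Lambda$ be the set of lengths of simple cycles of $G$ through the home node 1.

A stationary policy $\pi\in C(S)$ chooses the arc $(i,j)$ at node $i$ with probability $\pi(i,j)$. These numbers form the unperturbed transition matrix $P(\pi)$. The deterministic policies form the subset $C(D)$, and we identify an HC with the deterministic policy that follows it.

Let $0\le\epsilon<1$ and $q=1-\epsilon$. The Filar–Krass perturbation $P_\epsilon(\pi)$ has the same first row as $P(\pi)$, and
$$P_\epsilon(\pi)(i,j)=q\,\pi(i,j)+\epsilon\,\mathbf 1\{j=1\},\qquad i\ne1 .$$
The Filar–Liu functional is $L_\epsilon(\pi)=\mathcal L(P_\epsilon(\pi))$.

Put $a_1=1$ and $a_j=q^{j-2}$ for $j\ge2$, and define
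$$d_m=\sum_{j=1}^m a_j,\qquad b_m=\sum_{j=1}^m j\,a_j,\qquad \lambda_m=\lambda_m(\epsilon)=\frac{b_m}{d_m^2}.$$
For $\epsilon>0$ we allow $m=\infty$, which gives $\lambda_\infty=(1+\epsilon+\epsilon^2)/(1+\epsilon)^2$. For $\epsilon=0$ we have $\lambda_m=(m+1)/(2m)$, and we set $\lambda_\infty=1$.

Let $\tau$ and $\tau_\epsilon$ be the return times under $P(\pi)$ and $P_\epsilon(\pi)$. Then $\Pr(\tau_\epsilon\ge j)=a_j\Pr(\tau\ge j)$. So, if $\epsilon>0$ or $\tau<\infty$ almost surely, Lemma 2.1 gives
$$L_\epsilon(\pi)=\frac{E\,b_\tau}{(E\,d_\tau)^2}. \tag{3}$$
In particular, a deterministic policy that traces a cycle of length $m$ through 1 has value $\lambda_m$.

### 2.2 Loop Erasure

Let $P$ be any stochastic matrix, and suppose that $\tau<\infty$. Put $v_0=1$ and $v_1=X_1$. As long as $v_i\ne1$, let $v_{i+1}$ be the state that follows the last visit to $v_i$ before time $\tau$. This produces a simple cycle $\mathcal C=(v_0,v_1,\dots,v_M)$ with $v_M=1$, the *loop erasure* of the first excursion. Its length satisfies $M\le\tau$, with equality exactly when the excursion is itself a simple cycle. If $\tau=\infty$, put $\mathcal C=\infty$ and $M=\infty$.

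**Lemma 2.2** *Let $\gamma=(v_0,\dots,v_m)$ be a cycle with $\Pr(\mathcal C=\gamma)>0$. Given $\mathcal C=\gamma$,*
$$\tau=m+Y_1+\dots+Y_{m-1},\qquad E\,s^{Y_i}=\frac{1-F_i(1)}{1-F_i(s)}, \tag{4}$$
*with independent $Y_i$. Here $F_i(s)=\sum_{k\ge1}f_{ik}s^k$, and $f_{ik}$ is the probability that the chain started at $v_i$ first returns to $v_i$ at time $k$ without having visited $v_0,\dots,v_{i-1}$. Moreover,*
$$y_i:=EY_i=\frac{F_i'(1)}{1-F_i(1)},\qquad \operatorname{Var}Y_i=y_i^2+\frac{\sum_k k^2f_{ik}}{1-F_i(1)}\ \ge\ y_i^2+y_i. \tag{5}$$

**Proof:** The excursions with loop erasure $\gamma$ are obtained, each exactly once, by inserting in $\gamma$ at every $v_i$, $1\le i<m$, a closed walk that avoids $v_0,\dots,v_{i-1}$. The inserted walk may be empty. The probabilities of the pieces multiply, and the closed walks at $v_i$ have generating function $1/(1-F_i(s))$. We have $F_i(1)<1$, because the chain can follow $\gamma$ from $v_i$ to 1. This proves (4). Differentiating $\log E\,e^{tY_i}$ twice at $t=0$ gives (5). □

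## 3 Main Results

In the first two theorems, $M$ and the first excursion refer to the *unperturbed* chain $P(\pi)$.

**Theorem 3.1** *Let $0\le\epsilon<1$.*

*(i) Every $\pi\in C(S)$ satisfies*
$$\frac1{L_\epsilon(\pi)}\le E\left[\frac1{\lambda_M(\epsilon)}\right]. \tag{6}$$

*(ii) If $\Lambda\neq\emptyset$, then*
$$\min_{\pi\in C(S)}L_\epsilon(\pi)=\min_{f\in C(D)}L_\epsilon(f)=\min_{m\in\Lambda}\lambda_m(\epsilon). \tag{7}$$
*A policy is a minimizer if and only if, for some $m\in\Lambda$ attaining the last minimum, its first excursion is almost surely a simple cycle of length $m$.*

Put $\epsilon_3=1$. For $m\ge4$, Lemma 3.2 below shows that the equation $\lambda_m(\epsilon)=\lambda_{m-1}(\epsilon)$ has a unique root $\epsilon_m$ in $(0,1)$, and that
$$\frac{3}{m(m-1)}<\epsilon_m<\frac{3}{(m-1)(m-2)}. \tag{8}$$
In particular $\epsilon_3>\epsilon_4>\cdots$.

**Theorem 3.2** *(i) Suppose that the longest cycle through 1 has length $\ell\ge3$ and that $0\le\epsilon<\epsilon_\ell$. Then the minimum of $L_\epsilon$ over $C(S)$ is $\lambda_\ell(\epsilon)$.*

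*(ii) If $G$ is Hamiltonian and $0\le\epsilon<\epsilon_N$, then the minimizers of $L_\epsilon$ over $C(S)$ are exactly the HC's.*

*(iii) If $N-1\in\Lambda$ and $\epsilon_N<\epsilon<1$, then no HC is a minimizer, even over $C(D)$.*

*(iv) If $G$ is not Hamiltonian and $0\le\epsilon<\epsilon_N$, then $L_\epsilon(\pi)\ge\lambda_{N-1}(\epsilon)>\lambda_N(\epsilon)$ for all $\pi\in C(S)$. The bound $\lambda_{N-1}(\epsilon)$ is attained when $N-1\in\Lambda$.*

Thus for $\epsilon<\epsilon_N$ the Hamiltonicity gap over all stationary policies is exactly $\lambda_{N-1}-\lambda_N$. At $\epsilon=0$ it equals $1/(2N(N-1))$.

For the third theorem, fix any stochastic matrix $Q$ and numbers $\eta_i\in[0,1]$. Put $\eta=\max_i\eta_i$ and
$$\tilde P(\pi)(i,j)=(1-\eta_i)\,\pi(i,j)+\eta_i\,Q(i,j),\qquad \tilde L(\pi)=\mathcal L(\tilde P(\pi)).$$
The *symmetric linear perturbation* is the case in which all $\eta_i$ are equal and all entries of $Q$ are $1/N$.

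**Theorem 3.3** *(i) Let $G$ be Hamiltonian and $\eta\le1/(600N^3)$. Then $\tilde L$ attains its minimum over $C(S)$, and every minimizer is an HC. For the symmetric linear perturbation the minimizers are exactly the HC's.*

*(ii) For every sufficiently large even $N$ there are a Hamiltonian graph $G$ and a matrix $Q$ such that, when all $\eta_i=5/N^3$, no HC is a minimizer.*

The first two theorems rest on the following two lemmata.

**Lemma 3.1** *Let $0\le\epsilon<1$ and $m\ge2$, and let $\tau$ have the law (4). Then*
$$E\,b_\tau\ge\lambda_m\,(E\,d_\tau)^2,$$
*with equality if and only if $\tau=m$ almost surely.*

**Lemma 3.2** *For each $m\ge3$ there is a number $\epsilon_m$ such that $\lambda_m(\epsilon)-\lambda_{m-1}(\epsilon)$ has the sign of $\epsilon-\epsilon_m$ on $[0,1)$. We may take $\epsilon_3=1$, and (8) holds for $m\ge4$. Also $\lambda_m<\lambda_\infty$ for every finite $m\ge2$.*

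**Proof of Theorem 3.1:** Suppose first that $\epsilon=0$ and state 1 is transient. Then $1/L_0(\pi)=\Pr(M=\infty)$, which gives (6). Since $L_0(\pi)\ge1$, such a policy is worse than any cycle through 1.

In all other cases (3) applies. For each value $\gamma$ of $\mathcal C$ with probability $p_\gamma>0$, put
$$D_\gamma=E(d_\tau\mid\mathcal C=\gamma),\qquad B_\gamma=E(b_\tau\mid\mathcal C=\gamma).$$
Write $|\gamma|$ for the length of $\gamma$. Then $B_\gamma\ge\lambda_{|\gamma|}D_\gamma^2$, by Lemma 3.1 if $\gamma$ is a cycle and by definition if $\gamma=\infty$. The Cauchy–Schwarz inequality now gives
$$\frac1{L_\epsilon(\pi)}=\frac{(\sum_\gamma p_\gamma D_\gamma)^2}{\sum_\gamma p_\gamma B_\gamma}\le\sum_\gamma p_\gamma\frac{D_\gamma^2}{B_\gamma}\le\sum_\gamma\frac{p_\gamma}{\lambda_{|\gamma|}}. \tag{9}$$
This is (6).

Let $\lambda^*=\min_{m\in\Lambda}\lambda_m$. Since $M\in\Lambda\cup\{\infty\}$ and $\lambda_\infty>\lambda^*$, we get $L_\epsilon(\pi)\ge\lambda^*$. A deterministic policy that traces an optimal cycle attains this value, which proves (7).

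If $L_\epsilon(\pi)=\lambda^*$, then $\lambda_M=\lambda^*$ almost surely and both inequalities in (9) are equalities. The second equality forces $\tau=M$. The first then forces $b_M/d_M$ to be constant. As $b_m/d_m$ is strictly increasing in $m$, the length $M$ is constant. The converse follows from (3). □

**Proof of Theorem 3.2:** For $\epsilon<\epsilon_\ell$, Lemma 3.2 gives $\lambda_2>\lambda_3>\dots>\lambda_\ell$. With Theorem 3.1 this proves (i), and, taking $\ell=N$, also (iv). Part (iii) holds because $\lambda_{N-1}<\lambda_N$ when $\epsilon>\epsilon_N$.

In (ii), every HC is a minimizer. Conversely, the first excursion of a minimizer $\pi$ is almost surely a Hamiltonian cycle. Let $(v_0,\dots,v_N)$ be one of positive probability, and suppose that $\pi(v_i,v_j)>0$, where $0\le i<N$ and $1\le j\le N$. Then $(v_0,\dots,v_i,v_j,\dots,v_N)$ is an excursion of positive probability and of length $N+i+1-j$. Hence $j=i+1$, and $\pi$ is an HC. □

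For Theorem 3.3, fix $\delta=1/200$, so that $1/(600N^3)=\delta/(3N^3)$. Call a stochastic matrix $P$ *nearly optimal* if
$$2\mathcal L(P)-1\le\kappa:=\frac1N+\frac{\delta}{N^2}. \tag{10}$$

**Lemma 3.3** *Let $f$ be an HC and suppose that $p=N\eta<1$. Under $\tilde P(f)$ we have $E|\tau-N|\le Np/(1-p)$. If $\eta\le\delta/(3N^3)$, then $\tilde P(f)$ is nearly optimal.*

**Lemma 3.4** *Let $P$ be nearly optimal, with all diagonal entries at most $\eta\le\delta/(3N^3)$. Let $\mathcal H$ be the event that the first excursion is a simple cycle of length $N$. Then state 1 is recurrent, and*
$$\Pr(\mathcal H)\ge1-9\delta,\qquad \sigma^2\le5\delta,\qquad E(\tau-N)^2\le6\delta .$$

**Lemma 3.5** *Let $\eta\le\delta/(3N^3)$, and suppose that $\tilde P(\pi)$ is nearly optimal. Then from every state the expected time of the next visit to 1 is at most $N+1$. If $\pi$ is not an HC, then some stationary policy has a smaller value of $\tilde L$.*

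**Proof of Theorem 3.3:** (i) Let $K=K(\pi)$ be $\tilde P(\pi)$ with its first column replaced by zeros, and let $\mathbf 1$ be the all-ones vector. The set
$$\mathcal K=\Big\{\pi\in C(S):\ \sum_{t\ge0}K^t\mathbf 1\le(N+1)\mathbf 1\Big\}$$
is closed, hence compact. Whenever $K$ has spectral radius less than 1, and in particular on $\mathcal K$, formula (2) reads
$$\tilde L(\pi)=\frac{(V^2\mathbf 1)_1}{(V\mathbf 1)_1^2},\qquad V=(I-K)^{-1}. \tag{11}$$
So $\tilde L$ is continuous on $\mathcal K$.

By Lemmata 3.3 and 3.5, $\mathcal K$ contains every policy whose value is at most that of a given HC. Therefore the minimum over $C(S)$ is attained, and every minimizer is nearly optimal. By Lemma 3.5 every minimizer is an HC. Under the symmetric perturbation all HC's have the same value, since any two differ by a relabelling that fixes node 1.

(ii) Let $n=N-1$ and $r=N/2$. Take the nodes to be $\mathbb Z_n\cup\{*\}$, with home node $0$. The arcs of $G$ are those of the cycle
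$$f:\quad 0\to1\to\dots\to n-1\to*\to0,$$
together with all the arcs $x\to x+r$ in $\mathbb Z_n$. Both $r$ and $r-1$ are units modulo $n$.

We check that $f$ is the only HC. Any HC uses $n-1\to*\to0$, which we regard as a step $+1$. If $x$ takes the step $+1$, then so does $x+1-r$, since otherwise $x+1$ would be entered twice. As $1-r$ generates $\mathbb Z_n$, every node takes the step $+1$.

Let $g$ be the policy $x\to x+r$, $*\to0$, and take $Q=P(g)$. Then $\tilde P(g)=P(g)$, so $2\tilde L(g)-1=1/(N-1)$ and
$$N^2\big(2\tilde L(g)-1-1/N\big)\to1 .$$

Now consider $\tilde P(f)$. For each $x\in\mathbb Z_n$, the excursion that follows $f$ except for one jump from $x$ to $x+r$ has probability at least $\eta(1-\eta)^{2N}$. Its length is $N+1-r$, $N-r$ or $N+r$. Hence
$$E(\tau-N)^2\ge(N-1)\,\eta\,(1-\eta)^{2N}(N/2-1)^2\to 5/4 .$$
Lemma 3.3 gives $\mu=N+O(1/N)$. So, by (2),
$$\liminf N^2\big(2\tilde L(f)-1-1/N\big)\ge5/4 .$$
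Thus $\tilde L(f)>\tilde L(g)$ for large $N$. □

## 4 The Remainder of the Proofs

**Proof of Lemma 3.1:** Let $\epsilon=0$ and $\mu=E\tau$. By (5) and the Cauchy–Schwarz inequality,
$$2E\,b_\tau-\mu^2=\mu+\operatorname{Var}\tau\ge1+\sum_{i=1}^{m-1}(1+y_i)^2\ge\frac{\mu^2}m .$$
Equality holds exactly when all $y_i=0$. This is the assertion for $\epsilon=0$.

Now let $\epsilon>0$. Put $n=m-1$ and $T=\tau-1=\sum_{i=1}^n(1+Y_i)$. The generating function of $T$ is $\varphi=\varphi_1\cdots\varphi_n$, where
$$\varphi_i(s)=\frac{s\,(1-F_i(1))}{1-F_i(s)}.$$
Define
$$u=E\sum_{k=0}^{T-1}q^k,\qquad w=E\sum_{k=0}^{T-1}(k+1)q^k .$$
Then $E\,d_\tau=1+u$ and $E\,b_\tau=1+u+w$. Summing the finite series gives
$$\epsilon u=1-\varphi(q),\qquad \epsilon^2w=1-\varphi(q)-\epsilon q\,\varphi'(q). \tag{12}$$
Let $u_0$ and $w_0$ be the values of $u$ and $w$ when $T\equiv n$. We first show that $w/u^2\ge w_0/u_0^2$.

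Since $F_i$ is convex, $\epsilon F_i'(q)\le F_i(1)-F_i(q)$. Therefore
$$\frac{\epsilon q\,\varphi_i'(q)}{\varphi_i(q)}=\epsilon+\frac{\epsilon qF_i'(q)}{1-F_i(q)}\le\epsilon+\frac{q\,(F_i(1)-F_i(q))}{1-F_i(q)}=1-\varphi_i(q).$$
Put $\rho=\varphi(q)^{1/n}$. Then $0<\rho\le q$, because $T\ge n$. Summing over $i$ and using the arithmetic–geometric mean inequality, we obtain
$$\epsilon q\,\varphi'(q)\le n\rho^n(1-\rho).$$
Thus (12) yields
$$\epsilon u=(1-\rho)\sum_{k=0}^{n-1}\rho^k,\qquad \epsilon^2w\ge1-\rho^n-n\rho^n(1-\rho)=(1-\rho)^2\sum_{k=0}^{n-1}(k+1)\rho^k .$$
So $w/u^2\ge r(\rho)$, where
$$r(\rho)=\frac{\sum_{k=0}^{n-1}(k+1)\rho^k}{\big(\sum_{k=0}^{n-1}\rho^k\big)^2}.$$
Expanding the square shows that
$$\frac1{r(\rho)}=1+\frac{\sum_{k=n}^{2n-2}(2n-1-k)\rho^{k-n}}{\sum_{k=0}^{n-1}(k+1)\rho^{k-n}} .$$
In the last fraction the numerator is nondecreasing in $\rho$ and the denominator is decreasing. Hence $r(\rho)\ge r(q)=w_0/u_0^2$, as claimed.

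Write $r_0=w_0/u_0^2$. We have proved that
$$\frac{E\,b_\tau}{(E\,d_\tau)^2}\ge\chi(u):=\frac{1+u+r_0u^2}{(1+u)^2},$$
and $\chi(u_0)=\lambda_m$. Also $u\ge u_0$, with equality only when $T=n$ almost surely. It remains to show that $\chi$ is strictly increasing on $[u_0,\infty)$. We have
$$\chi'(u)=\frac{(2r_0-1)u-1}{(1+u)^3}.$$
Let $Z\in\{1,\dots,n\}$ satisfy $\Pr(Z>k)=q^k$ for $0\le k<n$. Then $u_0=EZ$ and $2w_0=EZ(Z+1)\ge u_0^2+u_0$. This says that $(2r_0-1)u_0\ge1$, so $\chi'(u)>0$ for $u>u_0$. □

**Proof of Lemma 3.2:** We compare $\lambda_{m+1}$ with $\lambda_m$ for $m\ge2$. Summation by parts gives
$$U:=(m+1)d_m-2b_m=\sum_{k=1}^{m-1}k(m-k)(a_k-a_{k+1}).$$
Since $a_1=a_2$ and $a_k-a_{k+1}=\epsilon q^{k-2}$ for $k\ge2$, we obtain
$$W:=\frac U{a_{m+1}}=\epsilon\sum_{j=1}^{m-2}j(m-j)\,q^{-j-1}.$$
Direct expansion shows that
$$b_{m+1}d_m^2-b_md_{m+1}^2=a_{m+1}^2\,d_m\,(W-b_m/d_m).$$
So $\lambda_{m+1}-\lambda_m$ has the sign of $W-b_m/d_m$. For $m=2$ we have $W=0$, and the sign is negative on all of $[0,1)$.

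Let $m\ge3$. As $\epsilon$ runs through $[0,1)$, $W$ increases strictly from $0$ to $\infty$. The ratio $b_m/d_m$ is the mean of a variable $J$ with $\Pr(J=j)=a_j/d_m$. Its derivative in $q$ is $q^{-1}\operatorname{Cov}(J,(J-2)^+)\ge0$, so it is nonincreasing in $\epsilon$. Hence there is exactly one sign change, at a point $\epsilon_{m+1}\in(0,1)$.

To locate this point, note that $b_m/d_m=(m+1)/2-U/(2d_m)$ and $d_m\ge m\,a_{m+1}$. Thus
$$\frac{m+1}2-\frac W{2m}\le\frac{b_m}{d_m}\le\frac{m+1}2 . \tag{13}$$
We also use $\sum_{j=1}^{m-2}j(m-j)=(m-1)(m-2)(m+3)/6$.

At $\epsilon=3/(m(m-1))$, the bound $q^{-j-1}\ge q^{-2}$ gives
$$W\ge\frac{m+1}2\Big(1-\frac6{m(m+1)}\Big)q^{-2}>\frac{m+1}2 .$$
The last inequality is equivalent to $4m(m-1)>3(m+1)$, which holds for $m\ge3$. By (13), $\epsilon_{m+1}<3/(m(m-1))$.

At $\epsilon=3/(m(m+1))$ we have, for $j\le m-2$,
$$q^{-j-1}\le\frac1{1-(j+1)\epsilon}\le1+\frac{3(j+1)}{m^2-2m+3}.$$
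The mean of $j$ under the weights $j(m-j)$, $1\le j\le m-2$, is at most $m/2$. Therefore
$$W\le\frac{(m^3-7m+6)(2m^2-m+12)}{4m(m+1)(m^2-2m+3)}<\frac{m(m+1)}{2m+1}.$$
After clearing denominators, the last inequality becomes
$$5m^2(m-2)^2+153m^2-54m-72>0,$$
which is true. By (13), $W<b_m/d_m$, so $\epsilon_{m+1}>3/(m(m+1))$. This proves (8).

Finally, $\lambda_m<\lambda_\infty$ is clear when $\epsilon=0$. Let $\epsilon>0$. Since $\epsilon_m$ decreases to zero, the sequence $(\lambda_m)_{m\ge2}$ is first nonincreasing and then increases strictly to $\lambda_\infty$. Its first term is $3/4<\lambda_\infty$. □

**Proof of Lemma 3.3:** From any state, following $f$ leads to 1 in at most $N$ steps, and the chain fails to do this with probability at most $p$. Hence $\Pr(\tau\ne N)\le p$ and $\Pr(\tau>kN)\le p^k$. The variable $Z=\lceil|\tau-N|/N\rceil$ therefore satisfies $\Pr(Z\ge k)\le p^k$ for $k\ge1$. It follows that
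$$E|\tau-N|\le\frac{Np}{1-p},\qquad E(\tau-N)^2\le\frac{N^2p(1+p)}{(1-p)^2}.$$
If $\eta\le\delta/(3N^3)$, the second bound is at most $\theta=0.4\,\delta$. Since $\tau$ is an integer, both $|\mu-N|$ and $\sigma^2$ are then at most $\theta$. By (2),
$$2\tilde L(f)-1\le\frac1{N-\theta}+\frac\theta{(N-\theta)^2}\le\frac1N+\frac{2\theta}{(N-\theta)^2}\le\kappa .\qquad\square$$

**Proof of Lemma 3.4:** Since $\mathcal L(P)<1$, state 1 is recurrent. Let $\mu_\gamma$ and $\sigma_\gamma^2$ be the mean and variance of $\tau$ given $\mathcal C=\gamma$, and put
$$\Delta_\gamma=\mu_\gamma+\sigma_\gamma^2-\kappa\mu_\gamma^2 .$$
We have $E\sigma_{\mathcal C}^2\le\sigma^2$ and $E\mu_{\mathcal C}^2\ge\mu^2$. So (2) and (10) imply that $E\Delta_{\mathcal C}\le0$.

Fix $\gamma$ of length $m$. In (5) use
$$k^2\ge2k-\mathbf 1\{k=1\},\qquad f_{i1}\le\eta,\qquad \frac1{1-F_i(1)}\le1+y_i .$$
This gives $\operatorname{Var}Y_i\ge y_i^2+2y_i-\eta(1+y_i)$.

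Put $z_0=1$, $z_i=1+y_i$ for $1\le i<m$, and $z_i=0$ for $m\le i<N$. These $N$ numbers have mean $z=\mu_\gamma/N$, and
$$\mu_\gamma+\sigma_\gamma^2\ge\sum_{i=0}^{N-1}z_i^2+(\mu_\gamma-m)-N\eta z .$$
Moreover,
$$\sum_i z_i^2-\frac{\mu_\gamma^2}N=\sum_i(z_i-z)^2\ge(1-z)^2+(N-m)z^2.$$
Hence
$$\Delta_\gamma\ge(\mu_\gamma-m)+(1-z)^2+(N-m)z^2-N\eta z-\delta z^2 .$$
Both $z$ and $z^2$ are at most $2+2(1-z)^2$, and $N\eta\le\delta/2$. So $N\eta z+\delta z^2\le3\delta+\frac12(1-z)^2$. Since $\frac12(1-z)^2+z^2\ge\frac13$, we arrive at
$$\Delta_\gamma\ge(\mu_\gamma-m)+\tfrac13\mathbf 1\{m<N\}-3\delta .$$
Taking expectations gives
$$E(\tau-M)+\tfrac13\Pr(M<N)\le3\delta .$$
Consequently $\Pr(\mathcal H^c)\le\Pr(\tau>M)+\Pr(M<N)\le9\delta$, and $\mu\le N+3\delta$. By (2) and (10),
$$\sigma^2\le\frac\mu N(\mu-N)+\delta\frac{\mu^2}{N^2}\le3\delta(1+\delta)+\delta(1+\delta)^2\le5\delta .$$
Finally, Cauchy–Schwarz gives $(\mu-N)^2\le\Pr(\tau\ne N)\,E(\tau-N)^2$. Therefore
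$$E(\tau-N)^2\le\frac{\sigma^2}{\Pr(\tau=N)}\le6\delta .\qquad\square$$

**Proof of Lemma 3.5:** As $G$ has no self-loops, Lemma 3.4 applies to $\tilde P(\pi)$. It shows in particular that the chain is irreducible. It is convenient to redirect every transition into state 1 to a new absorbing state $0$. Let $R_j$ be the absorption time from $j$, so that $R_0=0$ and $R_1=\tau$.

*Step 1: finding an HC.* For $2\le j\le N$, let $A_j$ be the event that the first excursion visits $j$, and let $T_j$ be the time of the first such visit. Then $\Pr(A_j)\ge1-9\delta$. Given $A_j$, the variable $\tau-T_j$ is independent of $T_j$ and has the law of $R_j$. Thus
$$\operatorname{Var}R_j\le\operatorname{Var}(\tau\mid A_j)\le\frac{\sigma^2}{\Pr(A_j)}\le6\delta. \tag{14}$$
For an independent copy $R_j'$ we have $E(R_j-R_j')^2\le12\delta$. So some integer $k_j$ satisfies
$$E(R_j-k_j)^2\le12\delta. \tag{15}$$
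With $k_0=0$ and $k_1=N$, (15) holds for $j=0,1$ as well. By integrality, both $\Pr(R_j\ne k_j)$ and $|ER_j-k_j|$ are at most $12\delta$.

Take distinct $i,j\in\{2,\dots,N\}$. With probability at least $1-33\delta>0$, the event $\mathcal H$ occurs, $\tau-T_i=k_i$ and $\tau-T_j=k_j$. Hence $k_i$ and $k_j$ are distinct elements of $\{1,\dots,N-1\}$. So $j\mapsto k_j$ is a permutation of $\{0,\dots,N\}$. In particular $ER_j\le N+1$ for all $j$, which is the first assertion.

For $i\ge1$, define $h(i)$ by $k_{h(i)}=k_i-1$. By the same estimate, with probability at least $1-33\delta$ the first visit to $i$ is followed by $h(i)$. The transition probability from $i$ to $h(i)$ is therefore at least $1-33\delta>\eta$. This forces $\pi(i,h(i))>0$. Thus $h$ is an HC of $G$, with the label $0$ read as 1.

*Step 2: a derivative.* Suppose that $\pi\ne h$. Then $\pi(i,j)>0$ for some $i$ and some target $j\notin\{i,h(i)\}$, where the target 1 is again written as $0$. Move probability $t$ from the arc $(i,j)$ to the arc $(i,h(i))$, and let a dot denote the derivative at $t=0$. In the notation of (11),
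$$\dot K=(1-\eta_i)\,e_i(e_{h(i)}-e_j)^T,\qquad \dot V=V\dot KV,$$
where the $e_l$ are the unit vectors and $e_0=0$. We also have $(V\mathbf 1)_l=ER_l$ and $(V^2\mathbf 1)_l=\frac12ER_l(R_l+1)$. Differentiating (11) gives
$$\dot{\tilde L}=\frac{(1-\eta_i)V_{1i}}{\mu^2}\,\big[\psi(h(i))-\psi(j)\big], \tag{16}$$
where
$$\psi(l)=E\Big[\tfrac12R_l(R_l+1)-cR_l\Big],\qquad c=\mu+1+\frac{\sigma^2}\mu-\frac{(V^2)_{1i}}{V_{1i}} .$$
The factor in front of the bracket in (16) is positive.

*Step 3: the estimate $|c-k_i|\le36\delta$.* The number $\mu+1+\sigma^2/\mu$ is within $11\delta$ of $N+1$. So it suffices to show that $(V^2)_{1i}/V_{1i}$ is within $25\delta$ of $N+1-k_i$. For $i=1$ both numbers equal 1.

For $i\ge2$, let $F$ be the generating function of the first return to $i$ before absorption. Then
$$\sum_{t\ge0}K^t(1,i)s^t=\frac{E[s^{T_i};A_i]}{1-F(s)} .$$
Since $V^2=\sum_t(t+1)K^t$, logarithmic differentiation at $s=1$ yields
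$$\frac{(V^2)_{1i}}{V_{1i}}=1+E(T_i\mid A_i)+y,\qquad y=\frac{F'(1)}{1-F(1)} .$$
Split $R_i$ at the last visit to $i$. This writes it as a sum of two independent variables, the first of which has generating function $(1-F(1))/(1-F(s))$. As in (5), the first variable has variance at least $y$. By (14), $0\le y\le6\delta$.

Next, $E(T_i\mid A_i)=E(\tau\mid A_i)-ER_i$. Here
$$|E(\tau\mid A_i)-N|\le\frac{6\delta}{1-9\delta}\le7\delta,\qquad |ER_i-k_i|\le12\delta .$$
The three errors add up to at most $25\delta$, as required.

*Step 4: the sign.* Up to a constant that does not depend on $l$, we have $\psi(l)=\frac12\|R_l-c+\frac12\|_2^2$. By (15) and Step 3,
$$\Big|\ \|R_l-c+\tfrac12\|_2-|k_l-k_i+\tfrac12|\ \Big|\le\sqrt{12\delta}+36\delta<\tfrac12 .$$
The number $|k_l-k_i+\frac12|$ equals $\frac12$ for $l=h(i)$, and it is at least $\frac32$ for $l=j$. Hence $\psi(h(i))<\psi(j)$. The derivative (16) is negative, so a small $t>0$ gives a better policy. □

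## 5 Conclusions

For the Filar–Krass perturbation, allowing randomized stationary policies never lowers the minimum of the Filar–Liu functional in a graph with a cycle through the home node. Inequality (6) also provides a rounding procedure. Run one excursion of a policy and erase its loops; then the expected value of $1/\lambda_M$ is at least $1/L_\epsilon(\pi)$. These results concern global minima and do not give an efficient way of finding them.

For the symmetric linear perturbation, some restriction on $\eta$ is unavoidable once the doubly stochastic constraint of [14] is dropped. Indeed, as $\eta\to1$,
$$\tilde L(\pi)=1-\frac{1-\eta}N\sum_i\pi(i,1)+O\big((1-\eta)^2\big).$$
So on the complete graph, a policy that sends every other node to 1 eventually beats every HC. Theorem 3.3 identifies $N^{-3}$ as the correct order for arbitrary linear perturbations. It leaves open the exact threshold for the symmetric one.

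## REFERENCES

[1] D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 3:467–473, (1987).

[2] D. Blackwell. Discrete dynamic programming. *Ann. Math. Statist.*, 33:719–726, (1962).

[3] V. S. Borkar, V. Ejov and J. A. Filar. Directed graphs, Hamiltonicity and doubly stochastic matrices. *Random Structures Algorithms*, 25:376–395, (2004).

[4] V. S. Borkar, V. Ejov and J. A. Filar. On the Hamiltonicity gap and doubly stochastic matrices. *Random Structures Algorithms*, 34:502–519, (2009).

[5] V. S. Borkar and L. Miclo. On the fastest finite Markov processes. arXiv:1608.07958, (2016).

[6] R. Chiclana. Nonconcentration of hitting times for random walks on graphs. arXiv:2605.17513, (2026).

[7] R. Chiclana and Y. Peres. Optimal lower bound for the variance of hitting times for simple random walks on graphs. arXiv:2312.07726, (2023).

[8] V. Ejov, J. A. Filar, W. Murray and G. T. Nguyen. Determinants and longest cycles of graphs. *SIAM J. Discrete Math.*, 22:1215–1225, (2008).

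[9] V. Ejov, J. A. Filar and M. T. Nguyen. Hamiltonian cycles and singularly perturbed Markov chains. *Math. Oper. Res.*, 29:114–131, (2004).

[10] V. Ejov, N. Litvak, G. T. Nguyen and P. G. Taylor. Proof of the Hamiltonicity-trace conjecture for singularly perturbed Markov chains. *J. Appl. Probab.*, 48:901–910, (2011).

[11] J. A. Filar and D. Krass. Hamiltonian cycles and Markov chains. *Math. Oper. Res.*, 19:223–237, (1994).

[12] J. A. Filar and K. Liu. Hamiltonian cycle problem and singularly perturbed Markov decision process. In *Statistics, Probability and Game Theory*, IMS Lecture Notes – Monograph Series, vol. 30, (1996).

[13] G. F. Lawler. A self-avoiding random walk. *Duke Math. J.*, 47:655–693, (1980).

[14] N. Litvak and V. Ejov. Markov chains and optimality of the Hamiltonian cycle. *Math. Oper. Res.*, 34:71–82, (2009).

[15] J. Norris, Y. Peres and A. Zhai. Surprise probabilities in Markov chains. arXiv:1408.0822, (2014).
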